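# Under Independent Random Delays, Every Block Reward Rule That Prices Latency Gives Mining Pools an Undetectable Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporary forks favor large mining pools, and uncle rewards have been proposed as a remedy. We ask whether any reward rule can remove this advantage and still discourage late publication. We consider one pool among infinitesimal honest miners, a constant block rate, and i.i.d. propagation delays with a density and finite mean. The reward may be any bounded function of the whole timestamped block graph.

We prove that if delaying a block has a positive marginal cost $\pi$, then a pool of any hash share $x\in(0,1)$ can earn more than its proportional share while leaving the distribution of the block graph exactly unchanged. If the hazard rate of the delay has a finite supremum $h$, the gain per block is at least $x\pi/h-O(x^2)$. The constant $1/h$ is optimal for pools that publish promptly with true timestamps. If the delay density is positive beyond the minimum delay, an undetectable advantage exists under every rule that makes withholding sometimes costly and never profitable for a solo miner. The bounds are uniform in the length of the ledger. Under replicator dynamics, a pool with this advantage can grow from any positive share toward monopoly.

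## 1 Introduction

Proof-of-Work (PoW) blockchains rely on mining power being spread over many parties. Miners nevertheless gather in pools, and one reason is the temporary fork. A pool knows its own latest block at once, while other miners must wait for it to propagate. This is called the Last Block Effect.

Chen, Chen, Yu, Wu and Wu [1] studied this effect in an approximate model of the longest chain rule. They found that it makes rewards disproportionate and can drive the evolution of pools to monopoly. They also found that paying stale blocks a fraction $\theta$ of the block reward weakens the effect, and that $\theta=1$ removes it.

At $\theta=1$, however, a miner loses nothing by keeping its block secret. Sakurai and Shudo [2] describe this tension between fairness and discipline as part of an unresolved dilemma. Uncle rewards are only one family of rules. A designer could also use timestamps, recency windows, block DAGs, or statistical tests that punish everyone when the ledger looks abnormal. The underlying question is therefore: *can any reward rule discourage late blocks without favoring pools?*

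In this paper we answer the question for infinitesimal miners whose delays are i.i.d. with a density and finite mean. A pool can refer to its own blocks slightly more often than separate miners would, and to other blocks slightly less often. We balance the two changes so that the entire ledger keeps its honest distribution. The rule then pays the same expected total as before, but the pool owns more of the well-paid blocks. The pool needs no withholding, no false timestamps and no better connection to other miners.

The contributions are as follows.

- **The exchange rate between discipline and fairness.** Suppose the delay has maximal hazard rate $h<\infty$. Under every bounded rule with marginal delay cost $\pi$, a pool of share $x$ gains at least $x\pi/h-O(x^2)$ per block, undetectably. Within our strategy class, the constant is optimal (Theorem 1).
- **An impossibility theorem for all pool sizes.** Every pool gains undetectably whenever $\pi>0$. If the delay density is positive beyond the minimum delay, a rule can escape only by making withholding profitable for solo miners or entirely free (Theorem 2 and Corollary 1).
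- **The evolutionary consequence.** Under the hypotheses of Theorem 2, one pool competing with solo miners can drive its share to one, while the ledger keeps the distribution of a fully decentralized network (Theorem 3).

Table 1 collects the notation. Section 2 gives the model and the reward analysis, and Section 3 treats the evolutionary game. Section 4 discusses related work and Section 5 concludes. Proofs are in the appendices.

**Table 1: Summary of notation**

| Notation | Description |
|---|---|
| $\lambda,\ T$ | Block rate and time horizon |
| $F,\ f,\ \bar F$ | Delay distribution function, its density, and $1-F$ |
| $\tau,\ h$ | Mean delay and maximal hazard rate |
| $e_{ab}$ | Indicator that block $b$ lists block $a$ |
| $r_a$ | Reward of block $a$ |
| $\varphi(D)$ | Expected reward of a block withheld for time $D$ |
| $\pi$ | Price of latency, $-\varphi'(0+)$ |
| $x,\ L_a$ | Pool's hash share, and indicator that $a$ is a pool block |
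| $\Gamma$ | Pool's extra expected reward per block |

## 2 Temporary Fork Model with General Reward Rules

### 2.1 Temporary Fork Modeling

**The ledger.** Blocks are found at the points of a Poisson process of rate $\lambda$ on $[0,T]$. We identify a block with its time. Each block has an independent uniform mark, which represents its hash and its miner's coin tosses. Miners are infinitesimal, so no miner finds two blocks.

A published block reaches each miner after an independent delay with distribution function $F$. Throughout, $F$ has a density $f$ and a finite mean $\tau$. This replaces the fixed delay of [1]. We put

$$h=\operatorname*{ess\,sup}_{u:\ \bar F(u)>0}\frac{f(u)}{\bar F(u)}\in(0,\infty].$$

We say that $F$ has a *full tail* if, for some $u_0\ge0$, we have $F(u_0)=0$ and $f>0$ almost everywhere on $(u_0,\infty)$. Exponential, gamma, lognormal and Pareto delays have full tails, as do their shifts.

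An honest miner publishes at once, and its block *lists* all the blocks that have reached it. For $a<b$, let the *edge* $e_{ab}$ be $1$ if $b$ lists $a$, and $0$ otherwise. The *ledger* $G$ consists of the times, marks and edges. Under the *honest law*, the edges are independent given the times and marks, and

$$\Pr(e_{ab}=1)=F(b-a).$$

**Reward rules.** A *reward rule* assigns each block $a$ a measurable reward $r_a(G)\in[0,1]$. It may depend on $\lambda$, $F$, $T$ and the entire ledger. Any bounded rule can be normalized to this range.

A block is delivered together with everything it refers to. Parent pointers, uncle references and DAG references computed from a miner's received blocks are therefore functions of $G$. The model thus includes the longest chain rule, GHOST and DAG protocols at constant difficulty, with arbitrary bounded payments. First-seen tie-breaking is treated in Appendix D.

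**The price of latency.** Insert an extra block $a$ into an honest ledger at a uniform time. Let it list earlier blocks honestly, and let each later block $b$ list it independently with probability $H(b-a)$. Denote its expected reward by $\Phi(H)$.

A solo miner who withholds its block for time $D$ earns

$$\varphi(D)=\Phi(F_D),\qquad F_D(u)=F(u-D).$$

In particular, $\varphi(0)$ is the honest reward per block. The *price of latency* is $\pi=-\varphi'(0+)$, which exists by Lemma 1 below. If $\pi<0$, solo miners already prefer to publish late.

**The pool.** A pool is a coalition of miners with hash share $x\in(0,1)$. Each block is a pool block independently with probability $x$. Members keep their own network connections and use fresh keys, so the labels $L_a$ are not part of the ledger. Their only advantage is that they learn of each other's blocks at once.

A *strategy* chooses the list of each pool block. The list may contain any earlier pool blocks, and any outside blocks that have reached the member who mines it. The choice may use these blocks, the current time and shared randomness. Pool blocks are published at once with true timestamps, and reach outsiders with the usual delays. All outsiders are honest solo miners.

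The rewards per block inside and outside the pool are

$$y_{\rm in}=\frac{\mathbb E\sum_a L_ar_a}{x\lambda T},\qquad y_{\rm out}=\frac{\mathbb E\sum_a(1-L_a)r_a}{(1-x)\lambda T}.$$

The pool's *premium* is $\Gamma=y_{\rm in}-\varphi(0)$, its gain over what its members would earn separately.

A strategy is *undetectable* if $G$ has exactly the honest law. The expected total reward is then unchanged, so

$$y_{\rm out}=\varphi(0)-\frac{x}{1-x}\,\Gamma. \tag{1}$$

A positive undetectable premium thus raises both the pool's expected revenue and its fraction of the expected total.

### 2.2 Mining Reward Analysis

For a function $W$ of the ledger, let $\partial_{ab}W$ be its value with $e_{ab}=1$ minus its value with $e_{ab}=0$. The average value of being listed at lag $u$ is

$$p(u)=\frac1T\int_0^{(T-u)^+}\mathbb E\,[\partial_{a,a+u}\,r_a]\,da,$$

where the expectation is over an honest ledger with blocks inserted at $a$ and $a+u$. Note that $|p|\le1$.

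**Lemma 1.** *For every reward rule,*

$$|\Phi(H)-\Phi(H')|\le\lambda\int_0^\infty|H-H'|\qquad\text{and}\qquad \pi=\lambda\int_0^\infty f\,p.$$

The proof is given in Appendix A.

Our strategies are built from one operation. Fix a pair $a<b$, where $b$ is a pool block, and write $F=F(b-a)$. Let $q\in(0,1)$, and let $\gamma$ satisfy

$$0\le\gamma\le 1-F,\qquad q\gamma\le(1-q)F. \tag{2}$$

To *tilt* the edge by $\gamma$ at level $q$, the miner of $b$ acts as follows.

- If $a$ is a pool block, it lists $a$ with probability $F+\gamma$.
- If $a$ is an outside block that has arrived, it omits $a$ with probability $q\gamma/((1-q)F)$.

An outside block is then listed with overall probability $F-q\gamma/(1-q)$. We call the edge *plain* if $\gamma=0$.

If $L_a$ is Bernoulli$(q)$, the tilted edge is still Bernoulli$(F)$. Moreover, $\mathbb E[(L_a-q)e_{ab}]=q\gamma$. Hence, for any function $W$ of this edge,

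$$\mathbb E[(L_a-q)\,W(e_{ab})]=q\gamma\,\big(W(1)-W(0)\big). \tag{3}$$

Tilting all edges in this way would be detectable, because edges from the same block would be correlated through its label. Algorithm 1 tilts at most one edge from each block. When $h<\infty$, we take a version of $f$ with $f\le h\bar F$ and use

$$g(u)=\frac{f(u)}{h}\,\mathbf 1\{F(u)\ge x,\ p(u)>0\}. \tag{4}$$

> **Algorithm 1: Hidden Last Block Effect**
>
> A member preparing a block at time $b$ does the following.
>
> 1. Let $a_0$ be the time of the pool's latest block, or $0$ if there is none.
> 2. For each block $a\ge a_0$, tilt the edge $e_{ab}$ by $g(b-a)$ at level $x$.
> 3. For each block $a<a_0$, leave the edge plain.
>
> No decision is needed for an outside block that has not arrived.

**Theorem 1.**

*(1) Suppose $h<\infty$. For every horizon, every reward rule and every $x\in(0,1)$, Algorithm 1 is undetectable and*

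$$\Gamma\ \ge\ \frac{x}{h}\Big(\pi-x\lambda(1+3\lambda\tau)\Big).$$

*(2) Let $0<h'<h\le\infty$. For every sufficiently large $T$, there is a reward rule with $\pi>0$ under which, for all $x\in(0,1)$, every strategy of Section 2.1, detectable or not, has*

$$\Gamma\ \le\ e^{x\lambda\tau}\,\frac{x\pi}{h'}.$$

The proof is given in Appendix B. Let $\Gamma^*(x)$ be the supremum of the undetectable premiums. The two parts together give

$$\inf\ \liminf_{x\downarrow0}\frac{\Gamma^*(x)}{x\pi}=\frac1h,$$

where the infimum is over all horizons and all rules with $\pi>0$. For exponential delays, $1/h=\tau$. To first order, a pool of share $x$ then gains as much as if its blocks travelled faster by $x\tau$.

Theorem 1 is informative only for small enough pools. It also leaves open a possible remedy: a rule could have $\pi=0$ and still punish long delays. The next theorem addresses both points.

**Theorem 2.** *Fix $\lambda$, $F$, $x\in(0,1)$, $\kappa>0$ and $D>0$. There is $\varepsilon>0$, depending only on these, with the following property. Consider any horizon and any reward rule such that either*

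*(a) $\pi\ge\kappa$, or*

*(b) $F$ has a full tail, $\pi\ge0$ and $|\varphi(0)-\varphi(D)|\ge\kappa$.*

*Then a pool of share $x$ has an undetectable strategy with $\Gamma\ge\varepsilon$.*

The proof is given in Appendix C. The difficulty in case (b) is that a single edge may have zero average value, and the penalty may depend on many edges that the pool does not control. We show that any such dependence leaves a trace in the random sample of edges that end in pool blocks. The pool can therefore recognize, from its own earlier lists, situations in which one more edge is valuable.

**Corollary 1.** *If $F$ has a full tail, every reward rule has at least one of the following properties.*

*(1) A solo miner gains by publishing late.*

*(2) Withholding is free: $\varphi(D)=\varphi(0)$ for every $D$.*

*(3) A pool of every share $x\in(0,1)$ has a positive undetectable premium.*

*Property (2) is impossible if $\varphi(0)>0$ and the rule pays only blocks that some later block lists.*

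Indeed, if (1) fails then $\pi\ge0$. If (2) also fails, Theorem 2(b) applies. For the last statement, a block withheld for time $T$ is never listed, so $\varphi(T)=0$.

The tail assumption cannot simply be dropped. Suppose $F(\Delta)=1$ for some $\Delta<T$. Pay a block $1$ if every block mined more than $\Delta$ later lists it, and $0$ otherwise. Honest blocks always receive the maximum reward, so (1) and (3) fail. Property (2) fails because $\varphi(T)<1$.

### 2.3 Practical Insights

We now return to the reward rule of [1]. Each block extends a highest block that it lists, or the genesis block if it lists none. Ties are broken uniformly at random or by first arrival. The main chain ends in the earliest highest block of the ledger. Its blocks receive $1$, and all others receive $\theta\in[0,1)$.

**Corollary 2.** *Suppose $F$ has a full tail, and let $x\in(0,1)$. There are $T_0$ and $\varepsilon>0$, depending only on $\lambda$, $F$ and $x$, such that for all $T\ge T_0$ and $\theta\in[0,1)$ this rule admits an undetectable premium of at least $(1-\theta)\varepsilon$.*

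The proof is given in Appendix D. This rule pays $\theta$ plus $1-\theta$ times the rule without uncle rewards. The price of latency and the premium of each strategy therefore both scale by $1-\theta$.

**Insight 1.** *Uncle rewards reduce the pool's advantage and the incentive to publish promptly by the same factor. To first order in $x$, no rule with $\pi>0$ brings their ratio below $x/h$.*

Adding a constant to all delays changes $\tau$ but not $h$.

**Insight 2.** *The best first-order trade-off depends on how unpredictable the delay is. A common, known delay does not affect it.*

The theorems allow the rule to know $F$ and to inspect every timestamp and edge.

**Insight 3.** *No statistical test on the ledger distinguishes these strategies from honest solo mining.*

## 3 Evolutionary Game for Mining Pool Equilibrium Analysis

### 3.1 Evolutionary Game Model

As in [1], miners move toward the option that pays more. Here the options are joining the pool and mining solo. All miners have the same cost per hash, so costs cancel. The pool's share changes slowly compared with mining and follows the replicator dynamics

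$$\dot x=x\,(y_{\rm in}-\bar y),\qquad \bar y=x\,y_{\rm in}+(1-x)\,y_{\rm out}. \tag{5}$$

The pool may choose its strategy according to its current share. The fully decentralized state $x=0$ is *neutrally stable* if $y_{\rm out}\ge y_{\rm in}$ for all sufficiently small $x>0$.

### 3.2 Equilibrium Analysis

**Theorem 3.** *Suppose the reward rule satisfies (a) or (b) of Theorem 2.*

*(1) The pool has undetectable strategies with $y_{\rm in}>y_{\rm out}$ at every $x\in(0,1)$. Against them, the decentralized state is not neutrally stable.*

*(2) Let $x_0\in(0,1)$, and let $\varepsilon$ be given by Theorem 2 for share $x_0$. There are undetectable strategies under which the solution of (5) with $x(0)=x_0$ is*

$$x(t)=1-(1-x_0)e^{-\ell t},\qquad\text{for some }\ \ell\ge\frac{x_0\,\varepsilon}{1-x_0}.$$

The proof is given in Appendix E. The lower bound on $\ell$ does not depend on the horizon. Along the whole trajectory, the ledger has the same law as at $x=0$.

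## 4 Related Work

**Temporary Forks and Fairness.** Following [1], Sakurai and Shudo [2], [3] refined the reward calculation in a model with at most two blocks per round. They derived a rich-get-richer effect to first order in the delay.

The closest precedent for Theorem 1 is the work of Maeda, Sakurai, Nakai and Shudo [4]. They compare three tie-breaking rules for Bitcoin, to first order in the delay, and identify a trade-off between propagation incentives and fairness. Their networks may be heterogeneous. Our network is homogeneous, but we cover all bounded reward rules at every value of $\lambda\tau$ and determine the optimal trade-off for small pools. Independent random delays were used for security analysis in [5].

**Reward Design.** FruitChains [6] achieves approximate fairness under bounded delay. Sliwinski and Wattenhofer [7] penalize a block for each concurrent block and obtain strict incentives, also under bounded delay. The rule used for Theorem 1(2) is a one-sided, multiplicative version of their penalty. Zhang and Preneel [8] evaluate a range of protocols and describe a dilemma between rewarding bad blocks and punishing good ones. Our results are consistent with approximate fairness, since $\varepsilon$ in Theorem 2(b) can be very small.

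**Undetectable Deviations.** Bahrani and Weinberg [9] introduced statistically undetectable selfish mining, and our definition adapts theirs. In a stylized longest chain model, their attacker imitates an honest network with slightly higher latency. It profits with 38.2% of the hash rate when it loses ties, and with any share when it wins all ties.

Our strategies apply to general reward rules and all pool sizes. They reproduce the true delay law, including timestamps. The benchmarks differ: ours is the proportional share earned by separate miners, and we do not claim to outperform a pool that uses the Last Block Effect openly.

**Limits of Decentralization.** Earlier impossibility results rest on risk aversion [10] or the absence of Sybil costs [11]. Ours arises from propagation delay and holds for risk-neutral miners with equal costs.

**Techniques.** Correlating hidden information with a public signal while preserving the signal's law is familiar from the splitting lemma of Aumann and Maschler [12] and from Kyle's model of insider trading [13]. We also use standard Poisson calculus [14] and inverse-probability weighting.

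## 5 Conclusion

For infinitesimal miners and i.i.d. delays with a density and finite mean, every bounded reward rule with a positive price of latency gives pools an undetectable advantage. The best first-order exchange rate is the reciprocal of the maximal hazard rate. With a full tail, a rule that removes the advantage must make withholding free or profitable. The flat reward $\theta=1$ is thus one instance of a general obstruction.

The analysis concerns one pool, constant difficulty and observers who see the ledger. Several strategic pools, correlated delays and network-level surveillance remain to be studied.

## Appendix A: Proof of Lemma 1

We use the Mecke formula [14, Chapter 4]. For a Poisson process of rate $\lambda$, the expected sum of a nonnegative or integrable functional over ordered $k$-tuples of distinct points equals $\lambda^k$ times the integral, over $k$ locations, of its expectation with points inserted there. Independent marks and edges can be averaged out before applying it. Under the honest law, it gives $\mathbb E\sum_a r_a=\lambda T\varphi(0)$ and, for integrable $\psi$,

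$$\frac1{\lambda T}\,\mathbb E\sum_{a<b}\psi(b-a)\,\partial_{ab}r_a=\lambda\int_0^\infty\psi\,p. \tag{6}$$

For the inserted block $a$, set $e_{ab}=\mathbf 1\{U_b\le H(b-a)\}$ with independent uniform variables $U_b$. Use the same variables for $H'$. The expected number of edges that differ is at most $\lambda\int|H-H'|$. This proves the first claim.

Now take $H=F$ and $H'=F_D$. Since $\int(F-F_D)=D$, the number $N$ of differing edges is, given $a$, Poisson with mean at most $\lambda D$. In the ledger defined by $F$, put

$$Z=\sum_{b>a}\mathbf 1\{F_D(b-a)<U_b\le F(b-a)\}\,\partial_{ab}r_a.$$

If $N\le1$, the difference of the two rewards equals $Z$. Otherwise it differs from $Z$ by at most $N+1\le\frac32N(N-1)$. As $\partial_{ab}r_a$ does not depend on $U_b$, the Mecke formula yields

$$\Big|\varphi(0)-\varphi(D)-\lambda\int(F-F_D)\,p\Big|\le\tfrac32(\lambda D)^2.$$

Divide by $D$ and let $D\downarrow0$. The second claim follows because $(F-F_D)/D\to f$ in $L^1$ and $|p|\le1$. ∎

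## Appendix B: Proof of Theorem 1

### B.1 Undetectability

The function $g$ in (4) satisfies (2) with $q=x$. Indeed, $g\le\bar F$, and wherever $g>0$ we have $xg\le x(1-x)\le(1-x)F$.

Condition on the times and marks. Let $n(a)$ be the first pool block after $a$, if there is one. Call $\mathbf e_a=(e_{ab})_{b>a}$ the *row* of $a$. The only edge of this row that may be tilted is $e_{a,n(a)}$.

Given all the labels, the edges are independent, and the law of $\mathbf e_a$ depends only on the labels $L_c$ with $c\ge a$. We may therefore sample the pairs $(L_a,\mathbf e_a)$ backward in time. Put

$$\mathcal F_a=\sigma(L_c,\mathbf e_c:\ c>a).$$

Given $\mathcal F_a$, the block $n(a)$ is determined and $L_a$ is Bernoulli$(x)$. The tilted edge thus has its honest law. The other edges of the row are honest and independent of $(L_a,e_{a,n(a)})$.

Hence $\mathbf e_a$ has the honest law and is independent of $\mathcal F_a$. All rows are therefore independent and honest, which proves undetectability.

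### B.2 The Premium

Continue to condition on the times and marks. Applying the independence just proved to each block before $a$ shows that the earlier rows are jointly independent of $(L_c,\mathbf e_c)_{c\ge a}$. So, given $\mathcal F_a$, the pair $(L_a,e_{a,n(a)})$ is independent of all other edges. By (3), every bounded function $W$ of the ledger satisfies

$$\mathbb E[(L_a-x)W]=x\sum_{b>a}g(b-a)\,\mathbb E\big[\mathbf 1\{n(a)=b\}\,\partial_{ab}W\big]. \tag{7}$$

Take $W=r_a$, sum over $a$, and remove the conditioning. Undetectability gives $\mathbb E\sum_ar_a=\lambda T\varphi(0)$, so

$$\Gamma=\frac1{\lambda T}\,\mathbb E\sum_{a<b}g(b-a)\,\mathbf 1\{n(a)=b\}\,\partial_{ab}r_a. \tag{8}$$

We replace the indicator first by $L_b$ and then by $x$. To bound the errors, note that

$$\int g\le\frac1h,\qquad \int u\,g(u)\,du\le\frac\tau h,\qquad \frac1h\le\int\bar F=\tau.$$

For the first replacement,

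$$0\le L_b-\mathbf 1\{n(a)=b\}\le L_b\sum_{a<c<b}L_c.$$

By the Mecke formula, the error in (8) is at most

$$x^2\lambda^2\int u\,g(u)\,du\le x^2\lambda^2\tau/h.$$

For the second replacement, apply (7) at block $b$ to $W=\partial_{ab}r_a$. We have $|\partial_{bc}W|\le2$ and $\Pr(n(b)=c)\le x$. Given the times and marks, it follows that

$$\big|\mathbb E[(L_b-x)\,\partial_{ab}r_a]\big|\le2x^2\sum_{c>b}g(c-b).$$

The error in (8) is thus at most $2x^2\lambda^2(\int g)^2\le2x^2\lambda^2\tau/h$.

After both replacements, the expression depends only on the ledger, which has the honest law. By (6), it equals

$$x\lambda\int g\,p=\frac{x\lambda}{h}\int_{\{F\ge x\}}f\,p^+\ \ge\ \frac xh\,(\pi-\lambda x).$$

Here we used Lemma 1, $p^+\le1$ and $\int_{\{F<x\}}f=x$. Subtracting the two errors proves part (1).

### B.3 Optimality

The set $A=\{u:\bar F(u)>0,\ f(u)>h'\bar F(u)\}$ has positive measure. Take $T$ so large that $A\cap[0,T]$ does too. Fix $\theta\in(0,1)$ and define

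$$r_a=\theta^{K_a},\qquad K_a=\#\{b>a:\ b-a\in A,\ e_{ab}=0\}.$$

Put

$$m(a)=(1-\theta)\lambda\int_{A\cap[0,T-a]}\bar F\ \le\ \lambda\tau.$$

Under the honest law $K_a$ is Poisson, so a block at time $a$ earns $e^{-m(a)}$ in expectation. Also,

$$\mathbb E[\partial_{a,a+u}r_a]=(1-\theta)e^{-m(a)}\mathbf 1_A(u).$$

Lemma 1 and the definition of $A$ give

$$\pi\ge\frac{h'}{T}\int_0^Tm(a)e^{-m(a)}\,da>0.$$

Under any strategy, the outside blocks that fail to list a given pool block form a Poisson process with intensity $(1-x)\lambda\bar F(u)$ at lag $u$. A pool block at time $a$ therefore earns at most $e^{-(1-x)m(a)}$ in expectation. Using $e^z-1\le ze^z$,

$$\Gamma\le\frac1T\int_0^Te^{-m(a)}\big(e^{xm(a)}-1\big)\,da\le e^{x\lambda\tau}\,\frac{x\pi}{h'}.\qquad ∎$$

## Appendix C: Proof of Theorem 2

### C.1 A Family of Undetectable Strategies

Divide the pool's hash power into two halves. Call the blocks of the first half *voters*. Each block is a voter with probability $v=x/2$. A non-voter is a pool block with probability $q=v/(1-v)\in(0,1)$.

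Consider the experiment defining $\Phi(F)$, with inserted block $a$. Declare each other block a voter independently with probability $v$. We call this the *tagged experiment*. Let $b_1<\dots<b_N$ be the voters after $a$, and put $u_k=b_k-a$ and $e_k=e_{ab_k}$. On the event $\{N\ge k\}$, define

$$X_k=\mathbb E\big[\partial_{ab_k}r_a\ \big|\ N\ge k,\ a,\ u_1,\dots,u_k,\ e_1,\dots,e_{k-1}\big]\in[-1,1].$$

Below, all terms with $k>N$ are zero.

Let $\gamma(u)=(1-q)F(u)\bar F(u)$, which satisfies (2). Define the strategy $\sigma_k$ as follows. For every non-voter $a$, tilt the edge to the $k$th voter after $a$ by $\gamma(u_k)\mathbf 1\{X_k>0\}$, at level $q$. Leave all other edges into pool blocks plain.

A member holding $a$ can evaluate $X_k$. Its arguments are given by the time of $a$, the current time, and the times and lists of earlier voters.

Condition on the times, marks and the set $V$ of voters. The pairs $(L_a,\mathbf e_a)$ are independent over $a$, and the rows of voters are honest. For a non-voter, the edges other than $e_k$ are honest and independent of $L_a$. Given those edges, $e_k$ is Bernoulli$(F(u_k))$ after averaging over $L_a$.

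Thus $G$ has the honest law, and $V$ is an independent thinning of its blocks. In particular, $\sigma_k$ is undetectable.

Since $v+q(1-v)=x$, we obtain

$$x\lambda T\,\Gamma(\sigma_k)=\mathbb E\sum_{a\notin V}(L_a-q)\,r_a.$$

By (3) and the Mecke formula, the right side is $q(1-v)\lambda T\,\mathbb E[\gamma(u_k)X_k^+]$. As $q(1-v)=x/2$,

$$\Gamma(\sigma_k)=\tfrac12\,\mathbb E[\gamma(u_k)X_k^+]. \tag{9}$$

Here and below, expectations refer to the tagged experiment. The Mecke formula and Lemma 1 also give

$$\sum_k\mathbb E[f(u_k)X_k]=v\pi. \tag{10}$$

This series converges absolutely, because $\sum_k\mathbb E f(u_k)\le v\lambda$.

### C.2 Some Edges Have Positive Value

We show that

$$\sum_k\mathbb E[f(u_k)X_k^+]\ge s \tag{11}$$

for some $s>0$ that depends neither on the rule nor on $T$. In case (a), this follows from (10) with $s=v\kappa$.

Consider case (b), and let $A_n=\{u\le n:\ f(u)\ge1/n\}$. The function $F-F_D$ is integrable and vanishes on $[0,u_0]$. By the full tail assumption, we can choose $n$, depending only on $\lambda,F,D,\kappa$, such that

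$$\lambda\int_{A_n^c}(F-F_D)\le\kappa/2.$$

Put $d=(F-F_D)\mathbf 1_{A_n}$, $H=F-d$ and $C=1/\bar F(n)<\infty$. Then

$$0\le d\le F,\qquad d\le nf,\qquad \int d\le D.$$

Lemma 1 gives $|\Phi(H)-\Phi(F_D)|\le\kappa/2$, so

$$|\Phi(H)-\Phi(F)|\ge\kappa/2. \tag{12}$$

Define

$$\xi(u,1)=-\frac{d(u)}{F(u)},\qquad \xi(u,0)=\frac{d(u)}{\bar F(u)},$$

with $\xi=0$ wherever $d=0$. Then $1+\xi(u,\cdot)$ is the likelihood ratio of Bernoulli$(H(u))$ to Bernoulli$(F(u))$, and $|\xi|\le C$. Under the latter law, $\xi$ has mean zero and second moment $d^2/(F\bar F)\le Cd$. In particular,

$$\Phi(H)=\mathbb E\Big[r_a\prod_{b>a}\big(1+\xi(b-a,e_{ab})\big)\Big].$$

We now replace this likelihood ratio by an unbiased estimate that uses only the voters. Let

$$\Lambda_0=1,\qquad \Lambda_k=\prod_{j\le k}\Big(1+\frac{\xi(u_j,e_j)}{v}\Big).$$

These products may be negative, which does no harm. Each block is a voter independently with probability $v$, so

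$$\mathbb E[\Lambda_N\mid G,a]=\prod_{b>a}\big(1+\xi(b-a,e_{ab})\big).$$

Telescoping $\Lambda_N-1$ gives

$$\Phi(H)-\Phi(F)=\frac1v\sum_k\mathbb E\big[\Lambda_{k-1}\,\xi(u_k,e_k)\,r_a\big]=-\frac1v\sum_k\mathbb E\big[\Lambda_{k-1}\,d(u_k)\,X_k\big]. \tag{13}$$

For the second equality, first average over $e_k$ with everything else fixed. This turns $\xi(u_k,e_k)r_a$ into $-d(u_k)\partial_{ab_k}r_a$. Then condition on the arguments of $X_k$, which determine $\Lambda_{k-1}d(u_k)$. The sums converge absolutely, since the factors are bounded and $N$ is dominated by a Poisson variable.

Given the voter times, the edges are independent. The conditional mean of $\Lambda_{k-1}^2$ is therefore at most $\prod_{j<k}(1+Cd(u_j)/v^2)$. For a Poisson process of rate $v\lambda$ and $\psi\ge0$, we have $\mathbb E\prod_j(1+\psi(u_j))=\exp(v\lambda\int\psi)$. Together with the Mecke formula, this yields

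$$\sum_k\mathbb E\big[d(u_k)\Lambda_{k-1}^2\big]\le v\lambda D\,e^{\lambda CD/v}. \tag{14}$$

Apply the Cauchy–Schwarz inequality to (13). Using (12), (14) and $d(u_k)X_k^2\le nf(u_k)|X_k|$, we get

$$\frac{\kappa^2}{4}\le\frac{n\lambda D}{v}\,e^{\lambda CD/v}\sum_k\mathbb E\big[f(u_k)|X_k|\big].$$

Finally, $2X_k^+=|X_k|+X_k$, and (10) is nonnegative because $\pi\ge0$. Hence (11) holds with

$$s=\frac{v\kappa^2}{8n\lambda D}\,e^{-\lambda CD/v}.$$

### C.3 A Bound Uniform in the Rule and the Horizon

Extend the voter lags beyond $T-a$ to a Poisson process $\tilde u_1<\tilde u_2<\cdots$ of rate $v\lambda$ on $(0,\infty)$. Then $\sum_k\mathbb Ef(\tilde u_k)=v\lambda$. Also, $\gamma>0$ almost everywhere on $\{f>0\}$.

By dominated convergence, there is an integer $K$ such that

$$\sum_k\mathbb E\Big[f(\tilde u_k)\,\mathbf 1\{k>K\ \text{ or }\ f(\tilde u_k)>K\gamma(\tilde u_k)\}\Big]\le\frac s2.$$

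This choice depends only on $\lambda$, $F$, $x$ and $s$. Removing the corresponding terms from (11) leaves

$$K\sum_{k\le K}\mathbb E[\gamma(u_k)X_k^+]\ge\frac s2.$$

By (9), some $k\le K$ has $\Gamma(\sigma_k)\ge s/(4K^2)$. Take $\varepsilon=s/(4K^2)$. ∎

## Appendix D: Proof of Corollary 2

Premiums scale by $1-\theta$, so we may take $\theta=0$. We verify condition (b) of Theorem 2 with $D$ and $\kappa$ independent of $T$.

**Tie-breaking.** Let each block $b$ break ties by an order on earlier blocks that is determined by the times and its own mark. A uniformly random order gives uniform tie-breaking.

For first-seen tie-breaking, use the mark to draw, for each $a<b$, an independent delay from $F$ conditioned to be at most $b-a$. If $F(b-a)=0$, any value will do. Order the blocks by the resulting arrival times.

Given the edges, this order on the listed blocks has the law of an honest miner's true arrival order. This remains true for outsiders under the strategies $\sigma_k$, which neither use nor change their arrival times. Pool members use the simulated order. The block tree and the payoffs thus have the required law, and it suffices to analyze the rule defined by the marks.

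**The price is nonnegative.** Compare two ledgers $G^0$ and $G^1$ that differ only in having $e_{ab}=0$ and $e_{ab}=1$. We claim that every block is at least as high in $G^1$, and that its chain in $G^1$ is either unchanged or contains $a$.

Proceed in time order. A block $c$ lists no fewer blocks in $G^1$, and these are no lower, so $c$ is no lower. Let $c'$ be its parent in $G^1$. If the chain of $c'$ contains $a$, the claim holds. Otherwise, the chain of $c'$ is unchanged and $c'$ is also available to $c$ in $G^0$. Its rivals are no higher there, so it is again the parent.

The same argument applies to the choice of the final tip. Adding the edge therefore cannot remove $a$ from the main chain. Hence $p\ge0$ and $\pi\ge0$.

**Honest blocks earn a fixed amount.** Choose $w>0$ with $F(w)\ge1/2$, and divide time into windows of length $2w$. Call a window *successful* if a block in its second half lists the earliest highest block existing at its start. The genesis block counts as listed by everyone.

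Given the past, a window is successful with probability at least $\alpha=1-e^{-\lambda w/2}$. Each success increases the maximal height. For $T\ge2w$,

$$\varphi(0)\ge\frac{\alpha\lfloor T/(2w)\rfloor}{\lambda T}\ge\frac{\alpha}{4\lambda w}.$$

**Withheld blocks earn little.** Let $a$ be withheld for time $D$. Start the windows at time $a$, and define success using the highest block other than $a$. Every success after the first produces a new block higher than $a$. If $S_j$ counts the successes in the first $j$ windows, then

$$\mathbb E\,2^{-S_j}\le\beta^j,\qquad \beta=1-\alpha/2.$$

A block at time $a+u$ can have parent $a$ only if $u\ge D$ and it lists no block higher than $a$. Take $j=(\lfloor u/(2w)\rfloor-1)^+$. It lists each block from the first $j$ windows independently with probability at least $1/2$. The probability that it lists none of the higher ones is at most

$$\mathbb E\,2^{-(S_j-1)}\le2\beta^{u/(2w)-2}.$$

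Similarly, $a$ can be the final tip only if at most one of the complete windows before $T$ is successful. This has probability at most $2\beta^{(T-a)/(2w)-1}$.

A block on the main chain either has a child or is the tip. By the Mecke formula and averaging over $a$,

$$\varphi(D)\le2\lambda\int_D^\infty\beta^{u/(2w)-2}\,du+\frac2T\int_0^\infty\beta^{u/(2w)-1}\,du.$$

Choose $D$ and $T_0\ge 2w$ so that this is at most $\kappa=\alpha/(8\lambda w)$ for all $T\ge T_0$. Then $\varphi(0)-\varphi(D)\ge\kappa$, and Theorem 2(b) applies. ∎

## Appendix E: Proof of Theorem 3

By (1), an undetectable strategy has $y_{\rm in}-y_{\rm out}=\Gamma/(1-x)$. Part (1) now follows from Theorem 2.

For part (2), let $\sigma$ be an undetectable strategy for share $x_0$ with premium $\Gamma_0\ge\varepsilon$. Put $\ell=x_0\Gamma_0/(1-x_0)$. At any share $x\in[x_0,1)$, let a sub-pool of share $x_0$ follow $\sigma$. The remaining members behave as solo miners, and the sub-pool treats them as outsiders.

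The ledger and the sub-pool's labels have the same joint law as under $\sigma$, so this strategy is undetectable. Given both, each block outside the sub-pool belongs to a true outsider independently with probability $(1-x)/(1-x_0)$. True outsiders therefore earn the same per block as under $\sigma$. By (1),

$$y_{\rm out}=\varphi(0)-\ell,\qquad \bar y=\varphi(0).$$

Equation (5) becomes

$$\dot x=(1-x)(\bar y-y_{\rm out})=\ell\,(1-x),$$

whose solution is the one stated. ∎
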